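# On the Uncomputable Cost of Secrecy for Degraded Multiple Access Channels with States and Causal CSI

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two senders with independent messages share a discrete memoryless multiple access channel and observe its i.i.d. state causally. The receiver sees only part of the state, and an eavesdropper sees a degraded version of the receiver's output. We call the difference between the ordinary sum capacity and the secrecy sum capacity the cost of secrecy. We prove that no algorithm estimates this cost within a fixed factor for all finite channels, even if a fixed additive error is also allowed. This holds for deterministic channels in which the state only supplies key bits, and whose ordinary capacity region is single-letter. Consequently, the secrecy sum capacity cannot be computed to within any fixed number of bits, and it has no finite-letter formula with computable cardinality bounds. The proof is a reduction from the subgroup tests of Bowen, Chapman, Lubotzky and Vidick.

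## I. Introduction

The secrecy capacity of the wiretap channel is single-letter [1], [2]. For two senders and no state, a degraded eavesdropper still permits a single-letter sum capacity. The Gaussian case was solved in [3], and strongly secure codes for discrete channels were given in [4].

Causal channel state information (CSI) at the encoder goes back to [5] and was studied for two senders in [6]. In a wiretap channel it is also a source of secret key [7], [8]. The resulting capacity is known for a degraded channel with CSI at both ends [7], [9].

Chen, Oechtering, Skoglund and Luo [10] combined these models in the state-dependent multiple access wiretap channel (SD-MAWC). Their senders extract a key from a lossy or lossless description of the state. They gave an inner bound, and a capacity result for degraded message sets, a degraded eavesdropper and an informed decoder. The capacity with independent messages is left open in [10] and in its extended version [11].

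We show that this problem has no computable solution, even for the sum rate of a deterministic degraded channel. The obstruction comes from secrecy alone, since the capacity region of our channels is elementary once the eavesdropper is ignored. In these channels the two inputs jointly decide which state bits reach the receiver. A sender must therefore encrypt without knowing which keys the receiver holds.

Undecidability is known for channels with memory [12] and for network coding [13]. Wydaeghe [14] treats Gaussian networks and reviews recent results on discrete relay and interference channels. Those results concern reliable communication without secrecy. The closest reduction is that of [15] for quantum capacity, which also starts from the subgroup tests of [16], [17] and recovers permutations from a nearly optimal input. Our converse uses the inner-product extractor of [18], a count of jointly decodable symbols as in the cut-set bound for caching [19], and the linearity test of [20], [21].

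Section II fixes the model and Section III states the results. Section IV constructs the channels and their coding scheme, and Section V gives consequences. The converse occupies the appendices.

## II. Notations and Definitions

Logarithms are binary, $[n]=\{1,\dots,n\}$, and boldface denotes sequences. For an array $S$ and a set $\Phi$ of positions, $S_\Phi$ is the corresponding subarray. We write $z^+=\max\{z,0\}$. A *form* is a linear map to $\mathbb F_2$.

**Definition 1.** An SD-MAWC is a memoryless channel $P_{YZ|X_1X_2S}$ on finite alphabets with an i.i.d. state. Sender $j$ holds a uniform message $M_j$ and private randomness, together denoted by $J_j$. The variables $J_1,J_2,\boldsymbol S$ are independent. At time $i$, Sender $j$ transmits a function of $(J_j,S^i)$. The receiver estimates $M=(M_1,M_2)$ from $\boldsymbol Y$.

**Definition 2.** The sum capacity $C$ is the supremum of the sum rates of codes with vanishing average error probability. The secrecy sum capacity $C_s$ also requires $I(M;\boldsymbol Z)\to0$. The *cost of secrecy* is $\Gamma=C-C_s$.

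**Definition 3.** An SD-MAWC is a *key-reading channel* if $S$ is uniform on $\{0,1\}^r$ and there are maps $\mathsf f,\mathsf g,\Phi$ such that
$$Y_0=\mathsf f(X_1,X_2),\qquad Z=\mathsf g(Y_0),\qquad Y=(Y_0,S_{\Phi(Z)}),$$
where $\Phi(Z)\subseteq[r]$.

Such a channel is deterministic and physically degraded, and it is specified by three finite tables. Without secrecy, its capacity region is that of the stateless channel $\mathsf f$. Achievability ignores the state. For the converse, reveal $\boldsymbol S$ to the receiver and use it as the time-sharing variable, given which the inputs are independent. In particular,
$$C=\max_{P_{X_1}P_{X_2}}H(Y_0).\tag{1}$$

## III. Main Results

**Theorem 1.** Fix any integer $\gamma\ge1$. There is no algorithm that, for every key-reading channel, outputs a rational number $\hat\Gamma$ with
$$\Gamma/\gamma-\gamma\le\hat\Gamma\le\gamma\Gamma+\gamma .$$

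The alphabets are part of the input and are not bounded. The theorem rules out one algorithm for all channels. It does not exhibit a single channel whose capacity is an uncomputable number.

Our coding scheme needs only strictly causal CSI at Sender 1. Our converse allows noncausal CSI at both senders and weak secrecy. Theorem 1 therefore holds for every model between these two.

We reduce from the following problem. Let $\Sigma$ be a nonempty finite set, and let $W$ be a ball of radius at least one about the identity $e$ of the free group on $\Sigma$. A *test* is a function $D:2^W\to[0,1]\cap\mathbb Q$. For an action $\pi$ of the free group on $[d]$, put
$$\operatorname{val}(D,\pi)=\frac1d\sum_{i=1}^dD(\{w\in W:\pi(w)i=i\}).$$
Let $\operatorname{val}(D)$ be the supremum over all $d$ and $\pi$.

**Lemma 1** ([16, Theorems 7.3 and 7.4], [17]). From a Turing machine one can compute a test $D$ such that $\operatorname{val}(D)=1$ if and only if the machine halts.

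In [16] a test is a rational distribution on finitely many challenges. Here $D$ is their average, and $W$ is a ball containing all their words.

**Theorem 2.** Let $D$ be a test with $D(W_0)=1$ for some $W_0\ni e$. For integers $m\ge2|\Sigma|+2$ and $\kappa\ge1$, one can compute a key-reading channel and positive integers $L,C_0,\tau$ with the following properties. For fixed $D$ and $m$ we have $\tau=O(\kappa)$, and, with $\zeta=|W|2^{-m}$,
$$C_0-2\le C/L\le C_0+\tau,\tag{2}$$
$$C_s/L\ge C_0-\kappa^2(1-\operatorname{val}(D)+\zeta)-\tau-2,\tag{3}$$
$$\limsup_{\kappa\to\infty}\frac{C_s/L-C_0}{\kappa^2}\le\operatorname{val}(D)-1+\zeta.\tag{4}$$

Section IV proves (2) and (3), and the appendices prove (4).

*Proof of Theorem 1.* Suppose the algorithm exists. Given a Turing machine, compute its test $D$. If no $W_0\ni e$ has $D(W_0)=1$, the machine does not halt. Otherwise, search the channels of Theorem 2 for a pair $(m,\kappa)$ with
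$$\hat\Gamma>\gamma L(\kappa^2\zeta+2\tau+2)+\gamma.\tag{5}$$

If $\operatorname{val}(D)=1$, then (2) and (3) exclude (5). If $\operatorname{val}(D)<1$, choose $m$ with $(\gamma^2+1)\zeta<1-\operatorname{val}(D)$. By (2) and (4),
$$\liminf_{\kappa\to\infty}\Gamma/(L\kappa^2)>\gamma^2\zeta,$$
so (5) holds for large $\kappa$. The non-halting machines would thus be recursively enumerable, a contradiction. ∎

## IV. The Channel and Its Coding Scheme

Set $h=2^\kappa$, $p=4^\kappa$, $q=16^\kappa$ and $s=m+\kappa$. For $a\in\Sigma$, let $W_a=\{w\in W:aw\in W\}$. By symmetry, $r_0=|W_a|$ does not depend on $a$. Choose $2|\Sigma|$ distinct coordinate forms $\alpha_a,\alpha'_a$ on $\mathbb F_2^m$.

For a nonzero form $\ell$ on $\mathbb F_2^m$, let $\omega(\ell)=j$ if $\ell$ is the $j$th coordinate, and let $\omega(\ell)=0$ otherwise. Put
$$\mu(\ell)=m+1-\omega(\ell),\qquad\omega_0=\sum_{\ell\ne0}\mu(\ell)\omega(\ell),\qquad\Lambda=(\omega_0+1)r_0|\Sigma|+1.$$
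Finally, let $\lambda_e=|W|$ and $\lambda_w=1$ for $w\ne e$.

*Patterns and cells:* A *pattern* is a binary vector
$$t=\big(x,g,(y_w)_{w\in W},(u_a)_{a\in\Sigma},(g_c)_{c\in\mathcal C}\big),$$
where $x,y_w\in\mathbb F_2^m$, $u_a\in\mathbb F_2$ and $g,g_c\in\mathbb F_2^\kappa$. Its length is $\tau$. The $s$ bits of $(x,g)$ are called *fresh*. We write $D(t)=D(\{w:y_w=y_e\})$.

The set $\mathcal C=\mathcal C_1\cup\mathcal C_2$ consists of *cells*. Each cell $c$ has two forms $\varphi_c,\psi_c$:

- For every $w\in W$ and $\ell\ne0$, the set $\mathcal C_1$ has $\Lambda\lambda_w\mu(\ell)$ cells with $\varphi_c(t)=\ell(x)$ and $\psi_c(t)=\ell(y_w)$.
- For every $a\in\Sigma$ and $w\in W_a$, the set $\mathcal C_2$ has one cell with $\varphi_c(t)=\alpha_a(y_w)+\alpha'_a(y_{aw})$ and $\psi_c(t)=u_a$.

Since $\mathcal C$ does not depend on $\kappa$, we have $\tau=O(\kappa)$. There are $k=h|\mathcal C|$ *positions* $(c,j)\in\mathcal C\times\mathbb F_2^\kappa$. Define
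$$\Phi(t)=\{(c,j):\varphi_c(t)=1\text{ or }j=g\},\qquad\Psi(t)=\{(c,j):\psi_c(t)=1\text{ or }j=g_c\}.$$
A *table* holds one $q$-bit symbol at each position.

*The channel:* One channel use consists of $L=(\kappa^3k)^2$ parallel *slots* and a bonus link. In each slot the state $S$ is an independent uniform table, and the inputs are as follows.

- Sender $j$ supplies a share in $\mathbb F_2^p$ for each fresh bit. These $s$ shares form $F_j$.
- Each sender supplies a share in $\mathbb F_2^{2p}$ for each other pattern bit.
- Sender 1 supplies one offset bit for each pattern bit, and two tables $A$ and $U$.

Each bit of the pattern $T$ is its offset plus the inner product of its two shares. Let $\tilde A$ be the table equal to $U$ on $\Psi(T)$ and to $A$ elsewhere. The outputs of the slot are
$$\text{receiver: }(F_1,F_2,T,\tilde A,S_{\Phi(T)}),\qquad\text{eavesdropper: }(T,U_{\Psi(T)}).$$

On the bonus link, Sender 1 supplies a string $P$ of $L(\kappa^2+\kappa^3k)$ bits. If the slots have patterns $T_1,\dots,T_L$, the receiver alone gets the prefix $P'$ of length
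$$\Big\lfloor\kappa^2\sum_lD(T_l)+\kappa^3Lk-\kappa^3\Big(\sum_l\big(|\Phi(T_l)|-|\Psi(T_l)|\big)\Big)^{+}\Big\rfloor.\tag{6}$$
This is a key-reading channel. We set $C_0=2sp+kq+\kappa^2+\kappa^3k$.

The idea is as follows. To approach $C_0$ secret bits per slot, Sender 1 must encrypt the tapped positions with state symbols that the receiver reads. It cannot predict the fresh bits without losing much of the rate carried by $F_1,F_2$. So one choice of the tables $U$ must work for almost all values of those bits. This forces the $y_w$ to be copies of the $x$'s along a permutation action. The bonus link then pays the test value of that action.

*Proof of (2):* Suppose that the $T_l$ are independent and that every $\varphi_c(T_l)$ and $\psi_c(T_l)$ is a fair bit. The differences in (6) then have mean zero and magnitude at most $k$. The expected positive part of their sum is at most $k\sqrt L=L/\kappa^3$. Hence the expected length of $P'$ is at least
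$$\kappa^2\sum_l\mathbb E D(T_l)+L(\kappa^3k-2).\tag{7}$$

The upper bound in (2) follows from (1) by counting bits. For the lower bound, take $F_1,F_2,A,P$ and the fresh offsets independent and uniform, and set $U=A$. Sender 1 sets its other shares to zero and controls the other pattern bits through their offsets. In each slot it draws $y_e$ and the $u_a$ uniformly. It puts $y_w=y_e$ for $w\in W_0$ and $y_w=y_e+(1,0,\dots,0)$ otherwise. Then $D(T_l)=1$ and all cell bits are fair, so (7) gives $H(Y_0)\ge L(C_0-2)$. ∎

For (3) we use a standard coding result.

**Lemma 2** ([4], [22, Ch. 17]). On a stateless, physically degraded multiple access wiretap channel, the strong secrecy sum capacity is at least $I(X_1,X_2;Y)-I(X_1,X_2;Z)$ for every product input law.

This is the sum of the nonnegative rates $I(X_1;Y)-I(X_1;Z)$ and $I(X_2;Y|X_1)-I(X_2;Z|X_1)$. When one of them vanishes, a single-user wiretap code suffices.

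*Encoding:* Fix an action $\pi$ on $[d]$. We use $B$ blocks of $d$ channel uses and run $L$ independent copies of the following scheme, one in each parallel slot. Index the uses by $(b,i)\in[B]\times[d]$.

The free inputs of Sender 1 are $F_1$, the fresh offsets, $A$ and $P$. The free input of Sender 2 is $F_2$. All are independent and uniform, so the fresh bits $(x^{b,i},g^{b,i})$ are too. Variables with $b\le0$ are zero. For a cell $c$ associated with the word $w$, let $\rho_c=\pi(w)$ if $c\in\mathcal C_1$ and $\rho_c=\pi(w)^{-1}$ if $c\in\mathcal C_2$. The senders produce
$$y_w^{b,i}=x^{b-1,\pi(w)i},\qquad u_a^{b,i}=\alpha_a(x^{b-2,i})+\alpha'_a(x^{b-2,\pi(a)i}),\qquad g_c^{b,i}=g^{b-1,\rho_ci}.$$
Each of these bits is a sum of at most two earlier fresh bits. To produce it, each sender concatenates its own earlier shares, padding with zeros, and Sender 1 adds the earlier offsets.

For $b\ge2$ we have $\psi_c(T^{b,i})=\varphi_c(T^{b-1,\rho_ci})$. Therefore
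$$(c,j)\in\Psi(T^{b,i})\iff(c,j)\in\Phi(T^{b-1,\rho_ci}).\tag{8}$$
Sender 1 sets $U=0$ in Block 1. In later blocks it sets
$$U^{b,i}(c,j)=A^{b,i}(c,j)\oplus S^{b-1,\rho_ci}(c,j).$$

*Decoding:* At each position the receiver gets either the symbol of $A$ or its encryption. In the second case it has read the key, by (8). It thus recovers $F_1,F_2,P'$ in every block, and $A$ in every block but the first.

*Security and rate:* No state symbol is used twice. The tables $U$ are therefore independent of the free inputs. Hence the eavesdropper learns at most $H(\boldsymbol T)\le BdL\tau$ bits about those inputs.

For $b\ge3$, every cell bit is a nonzero form in the fresh bits, so (7) applies. Two distinct $x$ variables coincide with probability $2^{-m}$. Thus the average of $\mathbb ED(T^{b,i})$ over $i$ is at least $\operatorname{val}(D,\pi)-\zeta$.

Regard the $B$ blocks as one use of a stateless degraded channel from the free inputs to $(\boldsymbol Y,\boldsymbol Z)$. Apply Lemma 2, divide by $BdL$, and let $B\to\infty$. This gives
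$$C_s/L\ge2sp+kq+\kappa^2(\operatorname{val}(D,\pi)-\zeta)+\kappa^3k-2-\tau.$$
Taking the supremum over $\pi$ proves (3). ∎

## V. Applications

**Corollary 1.** No algorithm computes $C_s$ to within a fixed number of bits for all key-reading channels.

*Proof.* By (1), $C$ is computable to any precision. Such an algorithm would therefore estimate $\Gamma$ within a fixed additive error. ∎

Consider a maximum of a minimum of sums and differences of mutual informations, taken over freely chosen conditional distributions. If its number of letters and its auxiliary alphabet sizes are computable from the channel, a grid search evaluates it. By Corollary 1, every such finite-letter expression differs from $C_s$ by arbitrarily many bits on some degraded channels. This applies to lower and upper bounds alike.

The capacity result of [10] assumes an informed decoder. On our channels that assumption restores a formula, even with independent messages.

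**Proposition 1.** If the receiver of a key-reading channel is given $\boldsymbol S$, the secrecy sum capacity is
$$\max_{P_QP_{X_1|Q}P_{X_2|Q},\ |\mathcal Q|\le3}\ \min\{H(Y_0|Q),\ H(Y_0|Z,Q)+r\}.$$

*Proof.* Up to $o(n)$, a secure code of length $n$ has $H(M)\le H(\boldsymbol Y_0|\boldsymbol S)$ and
$$H(M)\le I(M;\boldsymbol Y_0,\boldsymbol S|\boldsymbol Z)\le nr+H(\boldsymbol Y_0|\boldsymbol Z,\boldsymbol S).$$
Let $Q$ consist of $\boldsymbol S$ and a uniform time index, and apply Carathéodory's theorem.

For achievability, use region $\mathcal R_{11}$ of [10, Theorem 1] with its auxiliaries set to $V=S$, $U=Q$ and $U_j=X_j$. The available key rate is $r$. Let $e_1=I(X_1;Z|Q)$ and $e_2=I(X_2;Z|X_1,Q)$. Assign key rates $r_j\in[0,e_j]$ with $r_1+r_2=\min\{r,e_1+e_2\}$. The rates $I(X_1;Y_0|Q)-e_1+r_1$ and $I(X_2;Y_0|X_1,Q)-e_2+r_2$ lie in that region and have the stated sum. ∎

## References

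[1] A. D. Wyner, "The wire-tap channel," *Bell Syst. Tech. J.*, 1975.

[2] I. Csiszár and J. Körner, "Broadcast channels with confidential messages," *IEEE Trans. Inf. Theory*, 1978.

[3] E. Tekin and A. Yener, "The Gaussian multiple access wire-tap channel," *IEEE Trans. Inf. Theory*, 2008.

[4] M. H. Yassaee and M. R. Aref, "Multiple access wiretap channels with strong secrecy," *IEEE Inf. Theory Workshop*, 2010.

[5] C. E. Shannon, "Channels with side information at the transmitter," *IBM J. Res. Dev.*, 1958.

[6] A. Lapidoth and Y. Steinberg, "The multiple-access channel with causal side information: Common state," *IEEE Trans. Inf. Theory*, 2013.

[7] Y.-K. Chia and A. El Gamal, "Wiretap channel with causal state information," *IEEE Trans. Inf. Theory*, 2012.

[8] T. S. Han and M. Sasaki, "Wiretap channels with causal state information: Strong secrecy," arXiv:1708.00422.

[9] T. S. Han and M. Sasaki, "Wiretap channels with causal and non-causal state information: Revisited," arXiv:2001.03482.

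[10] Y. Chen, T. Oechtering, M. Skoglund and Y. Luo, "On strong secrecy for multiple access channel with states and causal CSI," arXiv:2305.01393.

[11] Y. Chen, T. Oechtering, M. Skoglund and Y. Luo, extended version of [10], arXiv:2306.14323.

[12] D. Elkouss and D. Pérez-García, "Memory effects can make the transmission capability of a communication channel uncomputable," *Nature Commun.*, 2018.

[13] C. T. Li, "Undecidability of network coding, conditional information inequalities, and conditional independence implication," *IEEE Trans. Inf. Theory*, 2023.

[14] R. Wydaeghe, "The uncomputability of Gaussian network capacity," arXiv:2612.51166.

[15] "The uncomputability of quantum capacity," arXiv:2612.19998.

[16] L. Bowen, M. Chapman, A. Lubotzky and T. Vidick, "The Aldous–Lyons conjecture I: Subgroup tests," arXiv:2408.00110.

[17] L. Bowen, M. Chapman and T. Vidick, "The Aldous–Lyons conjecture II: Undecidability," arXiv:2501.00173.

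[18] B. Chor and O. Goldreich, "Unbiased bits from sources of weak randomness and probabilistic communication complexity," *SIAM J. Comput.*, 1988.

[19] M. A. Maddah-Ali and U. Niesen, "Fundamental limits of caching," *IEEE Trans. Inf. Theory*, 2014.

[20] M. Blum, M. Luby and R. Rubinfeld, "Self-testing/correcting with applications to numerical problems," *J. Comput. Syst. Sci.*, 1993.

[21] M. Bellare, D. Coppersmith, J. Håstad, M. Kiwi and M. Sudan, "Linearity testing in characteristic two," *IEEE Trans. Inf. Theory*, 1996.

[22] I. Csiszár and J. Körner, *Information Theory*, 2nd ed., Cambridge Univ. Press, 2011.

## Appendix A. Proof of (4)

Fix $D$ and $m$. All asymptotics refer to $\kappa\to\infty$. The number $n$ of slots may depend on $\kappa$, and $I$ denotes an independent uniform index in $[n]$. We need two lemmas.

**Lemma 3** (cf. [18]). Let $P_1,P_2$ be distributions on $\mathbb F_2^p$ with $H(P_1)+H(P_2)=2p-\delta$. Put $\hat P_2(z)=\sum_{z'}P_2(z')(-1)^{\langle z,z'\rangle}$. Then
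$$\sum_zP_1(z)|\hat P_2(z)|\le2^{-p/6}+3(\delta+2)/p.$$

*Proof.* At most $2^{2p/3}$ points have $P_j$-probability above $2^{-2p/3}$. If their total mass is $\beta_j$, then $H(P_j)\le1+p-\beta_jp/3$. Deleting these points from both distributions lowers the sum by at most $\beta_1+\beta_2\le3(\delta+2)/p$. Each remaining vector has Euclidean norm at most $2^{-p/3}$. Cauchy–Schwarz and Parseval bound the remaining sum by $2^{p/2-2p/3}$. ∎

**Lemma 4.** Consider a sequence of random maps $\Theta=(\Theta_i)_{i\in[n]}$ from $(\mathbb F_2^m)^n$ to $n$-tuples of patterns. Let $\boldsymbol X$ be uniform and independent of $\Theta$. Assume the following.

1. The $x$-part of $\Theta_I(\boldsymbol X)$ equals $X_I$ with probability $1-o(1)$.
2. Uniformly over $N\le3$ and all jointly distributed $\boldsymbol X^1,\dots,\boldsymbol X^N$ that are each uniform given $\Theta$,
$$\mathbb E\sum_{c\in\mathcal C}\Big[\max_{j\le N}\psi_c(\Theta_I(\boldsymbol X^j))-\max_{j\le N}\varphi_c(\Theta_I(\boldsymbol X^j))\Big]=o(1).\tag{9}$$

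Then $\mathbb ED(\Theta_I(\boldsymbol X))\le\operatorname{val}(D)+\zeta+o(1)$.

Lemma 4 is proved in Appendix B. We now extract such maps from nearly optimal codes.

### Step 1: A bound on the rate

The right side of (4) is at least $-1$. We may therefore restrict to those $\kappa$ with $C_s/L\ge C_0-\kappa^2$. By Fano's inequality, there is a code with $n$ slots in total such that
$$R:=I(M;\boldsymbol Y)/n\ge C_s/L-1,\qquad I(M;\boldsymbol Z)\le n.$$
We use only that the inputs of Sender $j$ are functions of $(J_j,\boldsymbol S)$. Define
$$\delta=2sp-\frac{H(\boldsymbol F_1|\boldsymbol S)+H(\boldsymbol F_2|\boldsymbol S)}n,\qquad\Delta=\mathbb E\big[|\Phi(T_I)|-|\Psi(T_I)|\big].$$
We have $nR\le H(\boldsymbol Y_0|\boldsymbol S)$. Applying Jensen's inequality to (6) gives
$$R\le C_0+\tau-\delta-\kappa^2(1-\mathbb ED(T_I))-\kappa^3\Delta^+.\tag{10}$$
Hence $\delta=O(\kappa^2)$ and $\Delta^+=O(1/\kappa)$. By (10), it remains to prove $\mathbb ED(T_I)\le\operatorname{val}(D)+\zeta+o(1)$.

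### Step 2: The read symbols and the tapped symbols

View $\Phi(\boldsymbol T)$ and $\Psi(\boldsymbol T)$ as subsets of the $nk$ positions of all slots. Put
$$\boldsymbol K=\boldsymbol S_{\Phi(\boldsymbol T)},\quad\boldsymbol V=\boldsymbol U_{\Psi(\boldsymbol T)},\quad\boldsymbol O=(\boldsymbol F_1,\boldsymbol F_2,\boldsymbol T,\boldsymbol P'),\quad\Omega=(\boldsymbol S,J_1).$$
Let $\epsilon=(2sp+\tau+\kappa^2+\kappa^3k)/q=o(1)$, so that $H(\boldsymbol O)\le\epsilon nq$.

We have $I(M;\boldsymbol O,\boldsymbol K)\le I(M;\boldsymbol O|\boldsymbol S)\le\epsilon nq$ and $R\ge kq$. Thus $I(M;\tilde{\boldsymbol A}|\boldsymbol O,\boldsymbol K)\ge nq(k-\epsilon)$. Since $\tilde{\boldsymbol A}$ has $nkq$ bits,
$$H(\tilde{\boldsymbol A}|\boldsymbol T)\ge nq(k-\epsilon),\qquad H(\tilde{\boldsymbol A}|M,\boldsymbol O,\boldsymbol K)\le\epsilon nq.\tag{11}$$
The array $\boldsymbol V$ is part of $\tilde{\boldsymbol A}$, and $\boldsymbol Z=(\boldsymbol T,\boldsymbol V)$. The first bound in (11) and the secrecy constraint give
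$$H(\boldsymbol V|M_1,\boldsymbol T)\ge q\big(\mathbb E|\Psi(\boldsymbol T)|-2\epsilon n\big).\tag{12}$$

The variables $M_1,\boldsymbol K,\boldsymbol V$ are functions of $(\Omega,\boldsymbol T)$, and $M_2$ is independent of $\Omega$. Hence $I(M_2;\boldsymbol V|M_1,\boldsymbol T,\boldsymbol K)\le H(\boldsymbol T)\le\epsilon nq$. Adding $H(\boldsymbol O)$ and the second bound in (11), we obtain
$$H(\boldsymbol V|M_1,\boldsymbol T,\boldsymbol K)\le3\epsilon nq.\tag{13}$$
Also $H(\boldsymbol K|M_1,\boldsymbol T)\le q\,\mathbb E|\Phi(\boldsymbol T)|$. The chain rule, (12) and (13) now yield
$$H(\boldsymbol K|M_1,\boldsymbol T,\boldsymbol V)\le\eta nq,\qquad\eta:=\Delta^++5\epsilon=o(1).\tag{14}$$

### Step 3: Making the fresh bits uniform

Enumerate the $ns$ fresh bits, and let $F_{1,j},F_{2,j}$ be the shares of bit $j$. Given $(\Omega,F_2^{j-1})$, its offset and $F_{1,j}$ are fixed. Its absolute bias is therefore $\beta_j=|\hat P_2(F_{1,j})|$, where $P_2$ is the law of $F_{2,j}$ given $(\boldsymbol S,F_2^{j-1})$.

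Apply Lemma 3 conditionally on $(\boldsymbol S,F_2^{j-1})$. Because the senders are independent given $\boldsymbol S$, the expected entropy deficit is
$$2p-H(F_{1,j}|\boldsymbol S)-H(F_{2,j}|\boldsymbol S,F_2^{j-1}).$$
These deficits sum to at most $n\delta$. Consequently,
$$\frac1n\sum_j\mathbb E\beta_j\le s2^{-p/6}+3(\delta+2s)/p=o(1/h).$$

Using independent coins, modify each bit in turn so that it is fair given $\Omega$, $F_2^{j-1}$ and the earlier coins. This changes bit $j$ with probability $\mathbb E\beta_j/2$. The resulting array $\Xi\in(\mathbb F_2^s)^n$ is uniform and independent of $\Omega$. Moreover, $\Xi_I$ differs from the fresh part of $T_I$ with probability $o(1/h)$.

### Step 4: Resampling the patterns

Given $\Omega$, draw $\Theta^*(\xi)$ from the law of $\boldsymbol T$ given $(\Omega,\Xi=\xi)$, independently for each array $\xi$. If $\Xi'$ is uniform given $(\Omega,\Theta^*)$, then $(\Omega,\Xi',\Theta^*(\Xi'))$ has the law of $(\Omega,\Xi,\boldsymbol T)$. We call $\Theta^*(\Xi')$ a *sample*. Every sample satisfies (13) and (14) with the same $\boldsymbol S,\boldsymbol U,M_1$, because these are functions of $\Omega$.

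Let $\mathcal T$ be any tuple of $N$ samples, and let $\Phi,\Psi$ be the unions of their position sets. Summing (13) and (14) over the samples gives
$$\big|H(\boldsymbol S_\Phi|M_1,\mathcal T)-H(\boldsymbol U_\Psi|M_1,\mathcal T)\big|\le N\eta nq.$$
The state is uniform and independent of $M_1$, and $H(\mathcal T)\le N\epsilon nq$. Hence $H(\boldsymbol S_\Phi|M_1,\mathcal T)$ is within $N\epsilon nq$ of $q\,\mathbb E|\Phi|$. It follows that
$$\big|H(\boldsymbol U_\Psi|M_1,\mathcal T)-q\,\mathbb E|\Phi|\big|\le2N\eta nq.\tag{15}$$

First take $N=h$. Start from one uniform array and, for each $j\in\mathbb F_2^\kappa$, add $j$ to all its $g$ entries. By Step 3, the $g$-parts of the $h$ samples exhaust $\mathbb F_2^\kappa$ in all but an expected $o(n)$ slots. Thus $\mathbb E|\Phi|=nk-o(nh)$, and (15) gives
$$H(\boldsymbol U|M_1)\ge q(nk-o(nh)).$$

Now take any tuple with $N\le3$. Then
$$q\,\mathbb E|\Psi|\ge H(\boldsymbol U_\Psi|M_1,\mathcal T)\ge H(\boldsymbol U|M_1)-H(\mathcal T)-q(nk-\mathbb E|\Psi|).$$
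The right side is at least $q(\mathbb E|\Psi|-o(nh))$. With (15), this shows $\mathbb E|\Psi|-\mathbb E|\Phi|=o(nh)$, uniformly over such tuples.

In each slot, a cell contributes $h$ positions to a union if its bit is 1 in some sample, and at most three otherwise. Dividing by $nh$ therefore gives (9) for these samples.

Finally, fix the $g$ entries of the argument of $\Theta^*$ at independent uniform values. The resulting random map $\Theta$ of the $x$ entries satisfies both hypotheses of Lemma 4, and $\Theta(\boldsymbol X)$ has the law of $\boldsymbol T$. This proves (4). ∎

## Appendix B. Proof of Lemma 4

We call the elements of $[n]$ vertices. Changing $\Theta_I(\boldsymbol X)$ with probability $o(1)$ affects neither the hypotheses nor the conclusion. We ignore $g$ and the $g_c$, which enter neither $D$ nor the cell forms.

### Step 1: Linearity

For bits $z_j$,
$$z_1\oplus z_2=2\max\{z_1,z_2\}-z_1-z_2,$$
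$$z_1\oplus z_2\oplus z_3=4\max_jz_j-2\sum_{j<j'}\max\{z_j,z_{j'}\}+\sum_jz_j.$$
So (9) also holds with parity in place of the maximum.

Take independent uniform $\boldsymbol X^1,\boldsymbol X^2$, and let
$$t=\Theta_I(\boldsymbol X^1)+\Theta_I(\boldsymbol X^2)+\Theta_I(\boldsymbol X^1+\boldsymbol X^2).$$
The $x$-part of $t$ vanishes with probability $1-o(1)$. Let $p_y$ and $p_u$ be the probabilities that its $y$-part and its $u$-part are nonzero. Then
$$\Lambda p_y+p_u\le\mathbb E\sum_c\psi_c(t)=\mathbb E\sum_c\varphi_c(t)+o(1)\le|\mathcal C_2|p_y+o(1).$$
Since $\Lambda>|\mathcal C_2|$, both probabilities vanish.

Every $f:\mathbb F_2^{mn}\to\mathbb F_2$ differs from some form on at most a fraction $\Pr\{f(\boldsymbol X^1)+f(\boldsymbol X^2)\ne f(\boldsymbol X^1+\boldsymbol X^2)\}$ of its arguments [20], [21]. Applying this to each bit, we may assume that $\Theta$ is linear and that the $x$-part of $\Theta_i(\boldsymbol x)$ is $x_i$. Write $y_{w,i}$ and $u_{a,i}$ for its other parts.

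For a real function $\chi$ of forms on $(\mathbb F_2^m)^n$, define
$$\nu(\chi)=\mathbb E\sum_c\big[\chi(\psi_c\circ\Theta_I)-\chi(\varphi_c\circ\Theta_I)\big].$$
Apply the parity version of (9) to $\boldsymbol X$ and $\boldsymbol X+\boldsymbol z$, where $\boldsymbol z$ may be random and depend on $\Theta$. This gives
$$\nu\big(\xi\mapsto(-1)^{\xi(\boldsymbol z)}\big)=o(1).\tag{16}$$

### Step 2: Profiles

Color the vertices with four colors, in a way that may be random and depend on $\Theta$. Write a form as $\xi=\sum_v\xi_v(x_v)$. Its *profile* $\mathbf k$ records, for each color $j$ and each $\ell\ne0$, the number of vertices $v$ of color $j$ with $\xi_v=\ell$.

Fix reals $|\theta_{j,\ell}|\le2^{-m}$. Draw the $z_v$ independently, using at a vertex of color $j$ the distribution
$$2^{-m}\Big(1+\sum_{\ell\ne0}\theta_{j,\ell}(-1)^{\ell(z)}\Big).$$
For a form of profile $\mathbf k$, the mean of $(-1)^{\xi(\boldsymbol z)}$ is the monomial $\theta^{\mathbf k}$. By (16),
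$$\sum_{\mathbf k}\nu(1_{\mathbf k})\,\theta^{\mathbf k}\to0,$$
where $1_{\mathbf k}$ is the indicator of profile $\mathbf k$.

The coefficients are bounded by $|\mathcal C|$. By dominated convergence, any coefficientwise subsequential limit is a power series vanishing on a cube, and hence is zero. Thus $\nu(1_{\mathbf k})\to0$ for every $\mathbf k$. Also $\nu(1)=0$. We conclude that
$$\nu(\chi)=o(1)\tag{17}$$
for every fixed function $\chi$ of the profile that is constant outside a finite set of profiles.

### Step 3: The $y_{w,i}$ are copies

Call $\ell(x_v)$, with $\ell\ne0$, a *local form*. Call $\alpha_a(x_v)+\alpha'_a(x_{v'})$ the *$a$-edge from $v$ to $v'$*. Extend $\omega$ by giving a local form the value $\omega(\ell)$, an edge the value 0, and every other form the value $\omega_0+1$. The first two rules agree on edges with $v=v'$.

We claim that every linear $y:(\mathbb F_2^m)^n\to\mathbb F_2^m$ satisfies
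$$\sum_{\ell\ne0}\mu(\ell)\,\omega(\ell\circ y)\ge\omega_0+1,\tag{18}$$
unless it is a *copy* $y=x_v$. For a copy the sum equals $\omega_0$.

To prove this, we may assume that every $\ell\circ y$ is local or an edge. These forms are then nonzero, and hence distinct. Suppose that $y$ depends on two vertices $v\ne v'$. The $\ell$ for which $\ell\circ y$ omits $v$ form a proper subspace, and likewise for $v'$. So at least $2^{m-2}$ of the forms involve both vertices. This is impossible, since there are only $2|\Sigma|<2^{m-2}$ edges between them.

Thus $y=Gx_v$ with $G$ invertible. The sum in (18) then exceeds $\omega_0$ by
$$\tfrac12\sum_{\ell\ne0}\big(\omega(\ell)-\omega(\ell\circ G)\big)^2.$$
This is an integer, and it vanishes only if $G$ fixes every coordinate form. The claim follows.

Let $p_0$ be the probability that some $y_{w,I}$ is not a copy. When all are copies, the forms $\varphi_c\circ\Theta_I$ for $c\in\mathcal C_2$ are edges. Therefore
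$$\nu(\omega)\ge\big(\Lambda-(\omega_0+1)|\mathcal C_2|\big)p_0+\sum_a\mathbb E\,\omega(u_{a,I})=p_0+\sum_a\mathbb E\,\omega(u_{a,I}).$$
By (17), the right side vanishes. We may thus assume that $y_{w,i}=x_{\sigma_w(i)}$ for maps $\sigma_w:[n]\to[n]$. Moreover, $u_{a,I}$ is a single coordinate of some $x_v$ only with probability $o(1)$.

### Step 4: The map $\sigma_e$ is nearly a permutation

Define the excess of a vertex by
$$E(v)=\sum_w\lambda_w\big(|\sigma_w^{-1}(v)|-1\big).$$
The excesses sum to zero. The contribution of $\mathcal C_1$ to $\nu(\chi)$ is
$$\frac\Lambda n\,\mathbb E\sum_{\ell\ne0}\mu(\ell)\sum_vE(v)\,\chi(\ell(x_v)).\tag{19}$$

Color the vertices according to whether $E(v)>0$. Let $\chi$ indicate the first coordinate of $x_v$ at such a vertex. By Step 3, $\mathcal C_2$ contributes $o(1)$ to $\nu(\chi)$. Hence (17) gives $\mathbb E\sum_v|E(v)|=o(n)$. In particular, (19) is $o(1)$ for every bounded $\chi$.

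If $|\sigma_e^{-1}(v)|=j\ge2$, then $E(v)\ge(j-1)|W|-(|W|-1)\ge j-1$. So the image of $\sigma_e$ misses only $o(n)$ vertices in expectation.

### Step 5: The edges are consistent

Write $f\approx f'$ if $\Pr\{f(I)\ne f'(I)\}=o(1)$. Fix $a\in\Sigma$. Given $\mathcal A,\mathcal B\subseteq[n]$, color the vertices by their membership in these two sets. Let $\chi$ indicate the $a$-edges from $\mathcal A$ to $\mathcal B$, including those with equal endpoints. By (17) and Step 4,
$$\sum_{w\in W_a}\Pr\{\sigma_w(I)\in\mathcal A,\ \sigma_{aw}(I)\in\mathcal B\}=\frac{r_0}n\,\mathbb E\,\#\{(a',i):\chi(u_{a',i})=1\}+o(1).\tag{20}$$

Let $\mathcal A_0$ be the set of vertices $v$ such that no $u_{a',i}$ is an $a$-edge from $v$. Take $\mathcal A=\mathcal A_0$ and $\mathcal B=[n]$ in (20). The term $w=e$ and Step 4 give $\mathbb E|\mathcal A_0|=o(n)$. For $v\notin\mathcal A_0$, let $f_a(v)$ be the endpoint of one such edge from $v$. Define $f_a$ arbitrarily on $\mathcal A_0$.

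Next let $\mathcal B$ be a uniformly random subset, and take $\mathcal A=f_a^{-1}(\mathcal B)$. Each $v\in\mathcal A\setminus\mathcal A_0$ supplies a different pair $(a',i)$. The right side of (20) is therefore at least $r_0/2-o(1)$. The left side equals
$$\frac{r_0}2-\frac14\sum_{w\in W_a}\Pr\{\sigma_{aw}(I)\ne f_a(\sigma_w(I))\}.$$
Hence
$$\sigma_{aw}\approx f_a\sigma_w\qquad\text{for all }w\in W_a.\tag{21}$$

### Step 6: Rounding to an action

Call a map *nearly bijective* if its image misses $o(n)$ vertices in expectation. Such a map is $\approx$ to a permutation, so composing with it on the right preserves $\approx$.

By (21), $\sigma_e\approx f_a\sigma_{a^{-1}}$. Thus $f_a$ is nearly bijective. Choose permutations $\pi(a)\approx f_a$ and extend them to an action $\pi$ of the free group.

We show by induction on word length that $\sigma_w\approx\pi(w)\sigma_e$. Suppose this holds for $w$, so that $\sigma_w$ is nearly bijective.

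- If $aw\in W$, then (21) gives $\sigma_{aw}\approx\pi(a)\sigma_w$.
- If $a^{-1}w\in W$, then (21) gives $\sigma_w\approx f_a\sigma_{a^{-1}w}$. So $\sigma_{a^{-1}w}$ is nearly bijective, and $\sigma_{a^{-1}w}\approx\pi(a)^{-1}\sigma_w$.

This completes the induction.

Distinct entries of $\boldsymbol X$ coincide with probability $2^{-m}$. Except with probability $\zeta+o(1)$, the set $\{w:y_{w,I}(\boldsymbol X)=y_{e,I}(\boldsymbol X)\}$ is therefore the set of $w\in W$ for which $\pi(w)$ fixes $\sigma_e(I)$. Given $\Theta$, the law of $\sigma_e(I)$ is within $o(1)$ of uniform in expected total variation. Hence
$$\mathbb ED(\Theta_I(\boldsymbol X))\le\mathbb E\operatorname{val}(D,\pi)+\zeta+o(1)\le\operatorname{val}(D)+\zeta+o(1).\qquad∎$$
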